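\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\sR}{\mathsf R}
\newcommand{\sS}{\mathsf S}
\title{Rough equilibrium prices in a mean-field game model of the electricity market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the entry and exit game of Bassi\`ere, Dumitrescu and Tankov, the existence proof rests on the bounded variation of prices, which comes from a baseline supply of slope at least $\alpha>0$. We study how far this property can be improved. For markets with regular data, a demand of limited duration, no inherited plants and stationary project states, equilibrium electricity prices belong to $H^1$, and their total variation is $O(\alpha^{-1/2})$ rather than $O(\alpha^{-1})$. The exponent $1/2$ is attained by a family of markets with two technologies of different lifetimes and nearly equal costs. For $\alpha=0$ we construct a deterministic market, with smooth demand and exponential costs, whose equilibrium price is unique, continuous and nowhere differentiable while demand is positive. Its H\"older exponent at each such date is $3-\mu$, where $\mu\in[2,3)$ is the irrationality exponent of the ratio of the two lifetimes.
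\end{abstract}

\section{Introduction}

During an energy transition, investment passes from one technology to another, and the two usually have different lifetimes. For some time both are being built. The price of electricity must then leave investors in each technology indifferent between building now and building slightly later. The first technology ties today's price to the price one lifetime ahead, and the second does the same with another lifetime. When supply and demand react weakly to prices in the short run, little else determines the price.

The aim of this paper is to quantify the effect of these two constraints in the model of Bassi\`ere, Dumitrescu and Tankov \cite{BDT}. That model adds several technologies, endogenous fuel prices, construction times and finite lifetimes to the game of \cite{ADT}. Both papers assume an exogenous baseline supply with slope at least $\alpha>0$, an assumption which \cite{ADT} describes as technical. It makes the price a Lipschitz function of supply, with a constant of order $1/\alpha$. Prices thus inherit the bounded variation of supply \cite[Lemma 4]{BDT}, and this provides the compactness used to prove existence.

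We obtain three results.

First, the order $\alpha^{-1}$ given by this argument can be improved to $\alpha^{-1/2}$ in equilibrium, and bounded variation can be improved to a square integrable derivative (Theorem \ref{upper}). We allow any number of technologies and fuels, idiosyncratic noise, early exit and discontinuous age profiles. We require regular data, no inherited plants, stationary project states, and a demand which vanishes for more than a lifetime at both ends of the horizon.

Second, the exponent $1/2$ is optimal in this class. We consider two technologies whose levelized costs are constant and differ by $\varepsilon$, the cheaper one being in limited supply. If the ratio of lifetimes is badly approximable, and if $\alpha$, the noise and the smoothing of age profiles are small enough in terms of $\varepsilon$, every equilibrium price oscillates with amplitude of order one at a frequency of order $1/\varepsilon$ (Theorem \ref{lower}). Thus the closer the costs, the more irregular the price. For a trapezoidal demand one can take $\varepsilon=\alpha^{1/2}$, which matches the upper bound. For any smooth single-peaked demand profile, stretched over a long enough period, one can take $\varepsilon=\alpha^{1/3}$.

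Third, bounded variation can fail on every interval when $\alpha=0$. For explicit exponential costs and no noise, we compute the unique equilibrium price. It is a trigonometric series with small denominators, and the arithmetic of the lifetimes determines its regularity (Theorem \ref{fractal}).

After a review of related work, Section \ref{model} recalls the model. Section \ref{results} defines the equilibrium and states the results, and Section \ref{illus} explains the mechanism behind the examples. All proofs are in the appendix.

\subsection{Literature review}

\paragraph{Mean-field games of entry and exit}
The linear programming formulation used in \cite{ADT,BDT} comes from \cite{BouDT,DLT}. The baseline supply remains in recent work: the subsidy model of \cite{DPTT} assumes that its inverse is locally Lipschitz, and obtains an equilibrium by compactness in the space of functions of bounded variation. We know of no earlier Sobolev estimate, or lower bound on price variation, for these models. The stabilizing effect of elasticity on electricity prices is studied numerically in \cite{BNR}, in a model with storage.

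\paragraph{Regularity by duality}
The proof of Theorem \ref{upper} compares an equilibrium with its translates in time. This idea goes back to Brenier \cite{Bre}, and was used for prices in mean-field games with density constraints in \cite{CMS}. Here we translate pairs of stopping times. Fixed lifetimes force us to use rigid translations, which is the reason for our assumptions at the ends of the horizon.

\paragraph{Vintage capital and delays}
Finite lifetimes are known to cause replacement echoes, that is, waves of investment on the scale of a lifetime \cite{BR,BGL}. The oscillations found here occur at arbitrarily small scales, within a fixed horizon. Our deterministic markets are also close to continuous-time network problems, in which irrational transit times have been considered \cite{KN}.

\paragraph{Irrational rotations}
Two periods $L_1,L_2$ acting on an interval of length $L_1+L_2$ generate a rotation. This is the critical case of the theorem of Fine and Wilf \cite{FW}, and our uniqueness argument is a measurable version of that theorem. Small denominators enter in a similar way into the Dirichlet problem for the vibrating string \cite{BD}. Ambrosio and Pratelli \cite{AP} obtained a counterexample in optimal transport by building a rotation into the cost. In our markets the rotation is produced by the investors' choices.

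\section{The model}\label{model}

\subsection{Power plants}
We follow \cite{BDT}. The horizon is $[0,T]$, and there are finitely many technologies. The owner of a project of technology $i$ starts construction at a stopping time $\tau_1$ and closes the plant at a stopping time $\tau_2$, with $0\le\tau_1\le\tau_2\le T$. The available capacity at age $a$ is $\lambda_i(a)$, where $\lambda_i$ is a Borel function with values in $[0,1]$. The life cycle described in \cite{BDT} corresponds to the indicator of an interval, which is smoothed in the proofs of that paper.

The state $X^i$ of a project is a cost for a conventional technology, and a capacity factor for a renewable one. It solves
\[
dX^i_t=k^i(\theta^i-X^i_t)\,dt+\delta^i\varsigma_i(X^i_t)\,dW^i_t,\qquad k^i,\theta^i>0,\quad \delta^i\ge0 .
\]
Here $\varsigma_i(x)=\sqrt x$ in the conventional case, and $\varsigma_i(x)=\sqrt{x(1-x)}$, $\theta^i<1$ in the renewable case. We write $\mathcal L_i$ for the generator and $\nu_i$ for the invariant law. \emph{Throughout the paper, no plant exists or is under construction at the initial date. The projects of technology $i$ have total capacity $M_i<\infty$ and initial law $\nu_i$.}

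\subsection{Producers}
Let $P^\ell$, $\ell\in\{p,op\}$, be the peak and off-peak prices, with positive weights $c_p+c_{op}=1$. Let $P^k\ge0$ be the price of fuel $k\in\{1,\dots,K\}$, let $e_k\ge 0$ be its carbon intensity, and let $P^C\ge0$ be the exogenous carbon price. We set $Q^k=P^k+e_kP^C$ and $\Theta=(P^p,P^{op},Q^1,\dots,Q^K)$. The operating profit of a conventional or a renewable plant is, respectively,
\[
\Pi^i(\Theta,x)=\sum_\ell c_\ell\, G_i(P^\ell-f_iQ^{k(i)}-x),\qquad \Pi^i(\Theta,x)=x\sum_\ell c_\ell P^\ell .
\]
Here $f_i>0$ and $G_i(y)=\int_0^yF_i$. The offer function $F_i$ is continuous and nondecreasing, takes values in $[0,1]$ and vanishes on $(-\infty,0]$. With $\beta_i=\rho+\gamma_i$, each producer maximizes
\begin{equation}\label{gain}
\mathbb E\Big[\int_{\tau_1}^{\tau_2}e^{-\rho t}\lambda_i(t-\tau_1)\big(\Pi^i(\Theta_t,X^i_t)-\kappa_i\big)dt-K_ie^{-\beta_i\tau_1}+\widetilde K_ie^{-\beta_i\tau_2}\Big].
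\end{equation}
The discount rate $\rho$, the rates of cost decay $\gamma_i$ and the fixed costs $\kappa_i$ are nonnegative. Capital costs and scrap values satisfy $K_i\ge\widetilde K_i\ge0$. A project with $\tau_1=\tau_2=T$ is called \emph{idle}.

\subsection{Price formation}
The demands are $D^\ell_t\ge0$ and the price cap is $\overline P$. The baseline supply $F_0$ and the fuel supplies $\Phi_k$ are continuous, nondecreasing and zero on $(-\infty,0]$. Their primitives vanishing at zero are $G_0$ and $\overline\Phi_k$. Let $\Pi_t(\Theta)$ be the total operating profit, at prices $\Theta$, of the capacity available at time $t$, and put
\[
\Gamma_t(\Theta)=\sum_\ell c_\ell\big(G_0(P^\ell)-D^\ell_tP^\ell\big)+\sum_k\overline\Phi_k(Q^k-e_kP^C_t).
\]
The markets clear at time $t$ if
\begin{equation}\label{clear}
\Theta_t\ \text{ minimizes }\ \Pi_t+\Gamma_t\ \text{ on }\ [0,\overline P]^2\times\mathbb R^K .
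\end{equation}
When $F_0$ is strictly increasing on $[0,\overline P]$, the first-order conditions of \eqref{clear} are the price equations of \cite{BDT}. In all cases, the electricity price is zero under excess supply and equals $\overline P$ under excess demand.

\section{Regularity of equilibrium prices}\label{results}

\subsection{Definition of Nash equilibrium}
A \emph{plan} for technology $i$ consists of finite measures $\hat\mu^i(dt,dx)$ and $\mu^i(dt,da,dx)$, which record entries and exits, and flows $\hat m^i_t(dx)$ and $m^i_t(da,dx)$, which record waiting projects and existing plants. Ages range over $[0,T]$. For all test functions $\hat u\in C_b^{1,2}$ and $u\in C_b^{1,1,2}$, a plan satisfies
\begin{align}
M_i\int\hat u(0,x)\,\nu_i(dx)+\int(\partial_t+\mathcal L_i)\hat u\;d\hat m^i_t\,dt&=\int\hat u\,d\hat\mu^i,\label{lp1}\\
\int u(t,0,x)\,\hat\mu^i(dt,dx)+\int(\partial_t+\partial_a+\mathcal L_i)u\;dm^i_t\,dt&=\int u\,d\mu^i.\label{lp2}
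\end{align}
Let $\mathcal R_i$ be the set of plans. The gain \eqref{gain}, summed over projects, is a linear functional on $\mathcal R_i$, and $\Pi_t(\Theta)=\sum_i\int\lambda_i(a)\Pi^i(\Theta,x)\,m^i_t(da,dx)$.

\begin{definition}
An equilibrium consists of a plan for each technology and a measurable price path $\Theta$, such that each plan maximizes the gain over $\mathcal R_i$ and \eqref{clear} holds for almost every $t$.
\end{definition}

This is the relaxed equilibrium of \cite{BDT}. The total variation $\Var$ of a price is always understood up to modification on a null set.

\subsection{An upper bound}
\begin{theorem}\label{upper}
Assume the following.
\begin{itemize}
\item[i.] For some $L>0$, all $\lambda_i$ vanish on $(L,\infty)$ and both demands vanish outside $[L+2,T-L-2]$.
\item[ii.] The functions $\Phi_k$ are Lipschitz, and $D^p,D^{op},P^C$ are Lipschitz with derivatives of bounded variation.
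\item[iii.] For some $\alpha>0$, $F_0(y)-F_0(x)\ge\alpha(y-x)$ whenever $0\le x\le y\le\overline P$.
\end{itemize}
Then in every equilibrium $P^p,P^{op}\in H^1(0,T)$, and
\[
\int_0^T|\dot P^\ell_t|^2dt\le\frac C\alpha,\qquad \Var(P^\ell)\le\frac C{\sqrt\alpha}.
\]
The constant $C$ depends only on the weights $c_\ell$, the numbers of technologies and fuels, and upper bounds for $T,\overline P,\rho,\gamma_i,\kappa_i,K_i,M_i,f_i,e_k$ and the norms in ii. It does not depend on $F_0$, $F_i$, $\lambda_i$ or the state dynamics.
\end{theorem}

\subsection{Markets with two technologies}\label{two}
Our examples have two renewable technologies and no others. We choose the unit of time so that the lifetimes are
\[
L_1=\omega,\qquad L_2=1-\omega,\qquad 0<\omega<\tfrac12 .
\]
For irrational $\omega$, let $q_k$ be the denominators of its convergents. Its irrationality exponent is $\mu_\omega=1+\limsup_k\log q_{k+1}/\log q_k$, and $L_1/L_2$ has the same exponent. Every value in $[2,\infty]$ occurs, and $\mu_\omega=2$ for almost every $\omega$. The number $\omega$ is \emph{badly approximable} if $q_{k+1}/q_k$ is bounded, as is the case for quadratic irrationals \cite{Khi}.

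Peak and off-peak demand both equal a function $D$ with support $[t_-,t_+]$. We place the origin of time at the start of the transition between the technologies, in the following sense.

\begin{definition}
Let $[0,1]\subset[t_-,t_+]$ and $j\in\{0,1\}$. A \emph{schedule of order $j$} for $D$ is a pair of bounded commissioning rates $r_1,r_2\ge0$ such that:
\begin{itemize}
\item[i.] $D=\one_{[0,L_1]}*r_1+\one_{[0,L_2]}*r_2$;
\item[ii.] $r_1>0$ a.e.\ on $[t_-,L_2]$, $r_2>0$ a.e.\ on $[0,t_+-L_2]$, and each vanishes elsewhere;
\item[iii.] $r_1(s)/(L_2-s)^j$ on $(0,L_2)$ and $r_2(s)/s^j$ on $(0,L_1)$ lie between two positive constants.
\end{itemize}
\end{definition}

The trapezoid $D=2\,\one_{[0,L_1]}*\one_{[0,L_2]}$ has the schedule $r_1=\one_{[0,L_2]}$, $r_2=\one_{[0,L_1]}$, of order $0$. Schedules of order $1$ require no relation between the shape of demand and the lifetimes.

\begin{proposition}\label{hump}
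Let $\omega$ be irrational with $\mu_\omega<3$, and let $\vartheta\in(0,1)$. Let $d\in C^\infty(\mathbb R)$ be positive on $(0,1)$, with a single critical point there, and zero elsewhere. For every large $H$ there is $x\in(0,1)$ such that $D_t=d(x+t/H)$ has a schedule of order $1$ with $L_1\int r_1=\vartheta\int D$.
\end{proposition}

Here $x$ only fixes the origin of time, and $\vartheta$ is the share of demand served by the first technology.

Fix a demand with a schedule, and constants $\rho>0$, $\overline P>2$ and $T_0\in(0,1]$. The horizon is $[t_--4,t_++4]$; translating it to $[0,T]$ only multiplies each $K_i$ by a constant. We take $F_0(P)=\alpha P$ for $P\ge0$, $\widetilde K_i=0$, $k^i=1$ and $\theta^i=\frac12$. Capacity is counted in units of average output, so that one unit produces $2X^i_t$. This amounts to doubling the masses and halving the costs in Section \ref{model}. In these units, we let
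\[
M_1=\int r_1,\qquad M_2>\int r_2 .
\]
The market has \emph{perturbation at most $\eta$} if each $\lambda_i$ vanishes on $(2,\infty)$ and
\[
\delta^i\le\eta,\qquad \|\lambda_i-\one_{[T_0,T_0+L_i]}\|_{L^1}\le\eta .
\]
For $\eta=0$, a plant takes time $T_0$ to build and then produces at unit rate for a time $L_i$. For $\alpha>0$ and smooth $\lambda_i$, the market satisfies the assumptions of \cite[Theorem 1]{BDT}.

We specify capital costs through annuities $A_i$, defined by
\begin{equation}\label{annuity}
K_ie^{-\beta_i(s-T_0)}=\int_s^{s+L_i}A_ie^{-\beta_it}dt\qquad\text{for all }s.
\end{equation}
The \emph{reference costs} are $\gamma_1=\gamma_2=0$, $(\kappa_1,A_1)=(0,2)$ and $(\kappa_2,A_2)=(1,1)$. Both technologies then have levelized cost $2$. By the price we mean $P=c_pP^p+c_{op}P^{op}$; if $\alpha>0$ then $P^p=P^{op}=P$.

\begin{proposition}\label{exist}
These markets have an equilibrium for all $\alpha,\eta\ge0$ and all costs. For the reference costs and $\alpha=\eta=0$, there is a constant $z_0$ such that some equilibrium price equals $2-z_0e^{\rho t}$ on $[t_-,t_+]$. It is the only equilibrium price on that interval if and only if $\omega$ is irrational.
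\end{proposition}

\subsection{Lower bounds}
An arbitrarily small difference in costs destroys this regular equilibrium.

\begin{theorem}\label{lower}
Let $\omega$ be irrational and let the schedule have order $j$. Take the reference costs, except that $\kappa_2=1+\varepsilon$ with $\varepsilon>0$, and let $\alpha,\eta\in[0,\varepsilon^{2+j}]$.
\begin{itemize}
\item[i.] If $\omega$ is badly approximable, there is $c>0$ such that, for all small $\varepsilon$, every equilibrium satisfies
\[
\Big|\int_0^1e^{-\rho t}P_t\,e^{-2\pi\mathrm int}dt\Big|\ge c\ \text{ for some integer }n\ge\frac c\varepsilon,\qquad \Var(P)\ge\frac c\varepsilon .
\]
\item[ii.] If $\mu_\omega=2$, then $\Var(P)\ge\varepsilon^{-1+o(1)}$ as $\varepsilon\to0$.
\end{itemize}
Both statements are uniform in $\alpha$, in the perturbation and in the equilibrium.
\end{theorem}

Taking the trapezoidal demand and $\varepsilon=\sqrt\alpha$, and applying Theorem \ref{upper} with $L=2$, we obtain the exact order.

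\begin{corollary}\label{sharp}
There is a family of markets, indexed by small $\alpha>0$, whose equilibrium prices satisfy
\[
c\,\alpha^{-1/2}\le\Var(P)\le C\alpha^{-1/2}.
\]
These markets have smooth age profiles and positive volatilities. They satisfy the assumptions of \cite[Theorem 1]{BDT}, and those of Theorem \ref{upper} with uniform bounds.
\end{corollary}

The last result concerns a single market, in which capital costs decline. Put
\[
\Lambda(\beta)=(1-e^{-\beta L_1})(1-e^{-\beta L_2})/\beta .
\]

\begin{theorem}\label{fractal}
Let $\omega$ be irrational with $\mu_\omega<3$, and let $D$ have a schedule of either order. Take
\[
\gamma_1=\gamma,\quad\gamma_2=2\gamma,\quad\kappa_1=0,\quad\kappa_2=1,\quad A_1=\frac{2\Lambda(\rho)}{\Lambda(\rho+\gamma)},\quad A_2=\frac{\Lambda(\rho)}{\Lambda(\rho+2\gamma)} .
\]
For every small enough $\gamma>0$, the following statements hold.
\begin{itemize}
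\item[i.] For $\alpha=\eta=0$, all equilibrium prices coincide a.e.\ on $[t_-,t_+]$ with one function $P$, which is H\"older continuous of every order less than $3-\mu_\omega$.
\item[ii.] This function is differentiable at no point of $(t_-,t_+)$, and its pointwise H\"older exponent is $3-\mu_\omega$ at every such point. In particular it has infinite variation on every subinterval.
\item[iii.] As $\alpha+\eta\to0$, the variation of any equilibrium price on any fixed subinterval of $(t_-,t_+)$ tends to infinity.
\end{itemize}
\end{theorem}

\section{Mechanism and illustration}\label{illus}

Let $b_i(t)=\kappa_ie^{-\rho t}+A_ie^{-\beta_it}$ be the discounted break-even price of technology $i$, and set
\[
g=b_2-b_1,\qquad B(s)=\int_s^{s+L_2}g,\qquad \Delta(s)=B(s)-B(s+L_1).
\]
Write $p(t)=e^{-\rho t}P_t$ and $w=p-b_1$. When $\eta=0$, a plant commissioned at $s$ and run for its whole life earns
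\[
Y_1(s)=\int_s^{s+L_1}w\qquad\text{or}\qquad Y_2(s)=\int_s^{s+L_2}w-B(s).
\]
For a schedule to be an equilibrium, $Y_1$ must be constant on $[0,L_2]$ and $Y_2$ on $[0,L_1]$. Differentiating both conditions gives a single equation on the circle $\mathbb R/\mathbb Z$:
\begin{equation}\label{coh}
w(s+\omega\bmod1)-w(s)=-B'(s-L_2)\,\one_{(L_2,1)}(s).
\end{equation}

In Theorem \ref{lower}, the right-hand side is nonnegative, with mean of order $\varepsilon$. A solution would increase without bound along the orbits of the rotation, which the price cap forbids. Informally, the chain of indifference conditions must be cut every $1/\varepsilon$ steps, and the price changes by an amount of order one between cuts. The appendix replaces this picture with a duality estimate.

\paragraph{Illustration}
The costs of Theorem \ref{fractal} are chosen so that \eqref{coh} has a bounded solution. On $[0,1]$ the discounted price is then a real analytic function plus
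\begin{equation}\label{series}
V(t)=-2\gamma^2\Lambda(\rho)\sum_{z\in2\pi\mathrm i\mathbb Z\setminus\{0\}}\frac{z\,e^{zt}}{(z+\rho)(z+\rho+\gamma)(z+\rho+2\gamma)(e^{z\omega}-1)} .
\end{equation}
If the lifetimes are in the golden ratio, the term at a Fibonacci frequency $n$ has size of order $1/n$, as in the borderline Weierstrass function. With the trapezoidal demand, each technology is meanwhile built at a constant rate and installed capacities are piecewise linear.

\paragraph{Scope of the results}
The perturbations in Theorem \ref{lower} include small changes of the lifetimes, so its conclusion also covers nearby rational ratios. However, noise and smoothing must decrease with $\varepsilon$, and we prove no lower bound when they are fixed. Theorem \ref{fractal} needs the stated relation between the costs. We do not know whether the variation bound of Theorem \ref{upper} extends to demands which remain positive at the ends of the horizon.

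\appendix
\section{Proof of the main results}

For a function on $\mathbb R/\mathbb Z$, write $\sR f=f(\cdot+\omega)$ and $\sS_k=\sum_{0\le i<k}\sR^i$, so that $(\sR-1)\sS_k=\sR^k-1$. Put $\hat f(n)=\int_0^1f(t)e^{-2\pi\mathrm int}dt$, and let $\|x\|$ be the distance from $x$ to $\mathbb Z$. For irrational $\omega$ we use the bound $\|q_k\omega\|<1/q_{k+1}$ and the Denjoy--Koksma inequality \cite{Her}: if $f$ has bounded variation on the circle and $q$ is one of the $q_k$, then
\begin{equation}\label{DK}
\sup\Big|\sS_qf-q\int_0^1f\Big|\le\Var(f).
\end{equation}

\subsection{Preliminary lemmas}
The first lemma allows us to work with stopping times. See \cite{DLT} for a result of this kind with a single stopping decision.

\begin{lemma}\label{rep}
Up to the factor $M_i$, the plans in $\mathcal R_i$ are exactly the entry, exit and occupation measures of pairs $\tau_1\le\tau_2\le T$ of stopping times of $X^i$, for its filtration enlarged by independent randomization.
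\end{lemma}
\begin{proof}
By It\^o's formula, stopping times generate a plan, in any filtration in which $X^i$ solves its martingale problem.

For the converse we use Rost's theorem \cite{Rost}. Consider a transient standard Markov process with potential kernel $U$. If $\mu U\le\nu U$ and $\nu U$ is $\sigma$-finite, then the process started from $\nu$ has distribution $\mu$ at some randomized stopping time.

Apply this to $(t,X^i_t)$, killed at $T+1$, with $\nu=M_i\,\delta_0\otimes\nu_i$. Let $f$ be a smooth compactly supported function of $t$, multiplied by $x^n$ in the renewable case or by $e^{-nx}$ in the conventional case. The first semigroup preserves polynomials of degree at most $n$, and the second maps decreasing exponentials to multiples of decreasing exponentials. Hence $Uf$ is a test function, and $(\partial_t+\mathcal L_i)Uf=-f$. These functions $f$ determine finite measures, so \eqref{lp1} gives
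\[
\nu U=\hat\mu^iU+\hat m^i_t\,dt .
\]
Rost's theorem provides $\tau_1$ with stopping distribution $\hat\mu^i$. The test function $1$ shows that no mass is lost, so $\tau_1\le T$. By the strong Markov property, the occupation measure before $\tau_1$ is $\nu U-\hat\mu^iU=\hat m^i_t\,dt$.

The same argument applies to the process of time, age and state, started from $\hat\mu^i\otimes\delta_0(da)$, using \eqref{lp2} and smooth factors depending on $(t,a)$. Running the resulting stopping rule from $\tau_1$, with a new randomization, gives $\tau_2$.
\end{proof}

The next two lemmas concern the markets of Section \ref{two}, in the notation of Section \ref{illus}. Let $\mathcal P$ be the set of measurable functions on the horizon with $0\le p(t)\le\overline Pe^{-\rho t}$. For $p\in\mathcal P$, let $v_i(p)$ be the best gain of a unit project when $\eta=0$. Let $o_i=-K_ie^{-\beta_i(t_++4)}$ be the gain of an idle project. We define the \emph{regret of the schedule} by
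\begin{equation}\label{regret}
\mathcal E(p)=\sum_{i=1}^2\int r_i(s)\big(v_i(p)-Y_i(s)\big)ds+\Big(M_2-\int r_2\Big)\big(v_2(p)-o_2\big).
\end{equation}
Both integrands and the last term are nonnegative. Since the schedule meets demand exactly,
\begin{equation}\label{dual}
\mathcal E(p)=\sum_iM_iv_i(p)-\int Dp+\text{constant}.
\end{equation}
In particular $\mathcal E$ is convex and continuous in $L^2$.

\begin{lemma}\label{duality}
\begin{itemize}
\item[i.] An equilibrium exists. Every discounted equilibrium price $p$ satisfies
\[
\mathcal E(p)\le\inf_{\mathcal P}\mathcal E+C(\alpha+\eta),
\]
where $C$ is uniform for bounded costs.
\item[ii.] If $\alpha=\eta=0$, every zero of $\mathcal E$ in $\mathcal P$ is a discounted equilibrium price.
\item[iii.] If $\omega$ is irrational, any two zeros of $\mathcal E$ agree a.e.\ on $[t_-,t_+]$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Part i.} For $\boldsymbol m\in\mathcal R_1\times\mathcal R_2$, let $\mathcal J(\boldsymbol m,p)$ be the total gain of $\boldsymbol m$ at the price $p$, plus $\int(\frac\alpha2e^{\rho t}p^2-Dp)\,dt$. Saddle points of $\mathcal J$ are equilibria with $P^p=P^{op}$. Conversely, every equilibrium gives a saddle point, because $P^p_t$ and $P^{op}_t$ minimize the same convex function, and so does their average.

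The sets $\mathcal R_i$ are convex and compact for weak convergence \cite[Lemma 1]{BDT}, and $\mathcal P$ is convex and weakly compact in $L^2$. The function $\mathcal J$ is convex and weakly lower semicontinuous in $p$, and affine in $\boldsymbol m$. It is also continuous in $\boldsymbol m$. Indeed, by Lemma \ref{rep}, approximating $p$ and $\lambda_i$ in $L^1$ by uniformly bounded continuous functions approximates the gain uniformly in $\boldsymbol m$. The minimax theorem \cite{Sion} therefore gives a saddle point.

The price at a saddle point minimizes $\max_{\boldsymbol m}\mathcal J(\boldsymbol m,\cdot)$. Under the invariant law, $\mathbb E(2X^i_t-1)^2\le(\delta^i)^2/2$. By Lemma \ref{rep}, the perturbation thus changes the gain of any strategy, and hence the best gain, by at most $C\eta$. By \eqref{dual}, $\max_{\boldsymbol m}\mathcal J(\boldsymbol m,\cdot)$ equals $\mathcal E$ plus a constant, up to a uniform error $C(\alpha+\eta)$.

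\emph{Part ii.} If $\mathcal E(p)=0$, it is optimal to follow the schedule and leave the other projects idle. Supply then equals demand, so every price satisfies \eqref{clear}.

\emph{Part iii.} At a zero of $\mathcal E$, the continuous function $Y_1$ is constant on $[t_-,L_2]$, and $Y_2=o_2$ on $[0,t_+-L_2]$. The difference $f$ of two zeros therefore satisfies $f(s+L_1)=f(s)$ a.e.\ on the first interval, $f(s+L_2)=f(s)$ a.e.\ on the second, and $\int_0^{L_2}f=0$. Its restriction to $[0,1]$ is invariant under $\sR$, so all its Fourier coefficients with $n\ne0$ vanish. Thus $f=0$ a.e.\ on $[0,1]$, and the two periodicities extend this to $[t_-,t_+]$.
\end{proof}

The following lemma builds a price on the whole horizon from a function on $[0,1]$. It accounts for all deviations, including early exit and entry outside the schedule.

\begin{lemma}\label{extend}
There is $c_*>0$ with the following property. Suppose that $\gamma_i,\kappa_i,A_i$ are within $c_*$ of their reference values and that $\Delta\ge0$ on $\mathbb R$. Let $w$ be a measurable function on $[0,1]$ with $|w|\le c_*$. Suppose that the associated $Y_1$ is constant on $[0,L_2]$, and that
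\[
\sigma(s):=Y_2(L_1)-Y_2(s)\in[0,\Delta(s)]\qquad\text{for }s\in[0,L_1].
\]
Then there is $p\in\mathcal P$ such that $p-b_1-w$ is constant on $[0,1]$ and
\[
\mathcal E(p)=\int_0^{L_1}r_2\,\sigma .
\]
Moreover,
\begin{equation}\label{per}
\begin{aligned}
(p-b_1)(t)&=(p-b_1)(t+L_1)&&\text{for }t\in[t_-,0),\\
(p-b_2)(t)&=(p-b_2)(t-L_2)&&\text{for }t\in(1,t_+].
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Add to $w$ the constant which makes $Y_2(L_1)=o_2$. Extend $w$ to $\mathbb R$ by $w(t)=w(t+L_1)$ for $t<0$ and $(w-g)(t)=(w-g)(t-L_2)$ for $t>1$. Then $Y_1$ equals a constant $y$ on $(-\infty,L_2]$, and $Y_2=o_2$ on $[L_1,\infty)$. Splitting $[s,s+1]$ in the two possible orders gives
\[
Y_1(s)+Y_2(s+L_1)=Y_2(s)+Y_1(s+L_2)+\Delta(s).
\]
For $s\le0$ it follows that $Y_2(s)\le Y_2(s+L_1)$. For $s\ge0$ it follows that
\[
Y_1(s+L_2)-Y_1(s)=o_2-Y_2(s)-\Delta(s)\le0 .
\]
By induction, $Y_1\le y$ and $Y_2\le o_2$ on $\mathbb R$.

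Let $p=b_1+w$ on $[t_-,t_+]$ and $p=0$ elsewhere. Put $T'=t_++4+T_0$, and let $z_0$ be the mean of $e^{-\rho t}$ over $[T',T'+L_2]$. At the reference costs, \eqref{annuity} gives $o_2=-z_0L_2$ and $o_1<-z_0L_1$. As $c_*\to0$, the function $p$ therefore tends to $2e^{-\rho t}-z_0$ uniformly on $[t_-,t_+]$, and $y\to-z_0L_1$. Since $0<z_0<e^{-\rho(t_++4)}$, for small $c_*$ we have $y>o_1$ and, on $[t_-,t_+]$,
\begin{equation}\label{margins}
\kappa_ie^{-\rho t}<p(t)<\overline Pe^{-\rho t},\qquad b_i(t)-p(t)<A_ie^{-\beta_i(t+L_i)} .
\end{equation}
In particular $p\in\mathcal P$. Whatever its exit date, a plant commissioned at $s\le T'$ earns at most
\[
\overline Y_i(s)=\int_{[s,s+L_i]\cap[t_-,t_+]}(p-\kappa_ie^{-\rho t})\,dt-K_ie^{-\beta_i(s-T_0)} .
\]
This function is nondecreasing for $s\le t_-$, and equals $Y_i$ on $[t_-,t_+-L_i]$. On $[t_+-L_i,t_+]$ its derivative is $b_i(s)-p(s)-A_ie^{-\beta_i(s+L_i)}$, which is negative by \eqref{margins}. On $[t_+,T']$ it is at most $o_i$. Hence $v_1(p)=y$ and $v_2(p)=o_2$, and \eqref{regret} reduces to $\int_0^{L_1}r_2\sigma$.
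\end{proof}

\subsection{Proof of Theorem \ref{upper}}
Put $I=[L+2,T-L-2]$ and $I'=[L+1,T-L-1]$, and fix an equilibrium. For a.e.\ $t\notin I$, condition \eqref{clear} gives $P^\ell_t=0$. Then $\Pi^i(\Theta_t,\cdot)=0$, no fuel is consumed, $\Phi_k(P^k_t)=0$ and $\Gamma_t(\Theta_t)=0$. For a.e.\ $t$, the first-order condition in $Q^k$ gives $0\le\Phi_k(P^k_t)\le\sum_{i:k(i)=k}f_iM_i$. Comparison with zero electricity and fuel prices shows that
\[
\mathcal V:=\int_Ie^{-\rho t}(\Pi_t+\Gamma_t)(\Theta_t)\,dt\in[-C,0].
\]

\paragraph{Step 1: translated strategies.}
Represent the plan of each technology by $(X,\tau_1,\tau_2)$ as in Lemma \ref{rep}, and extend $X$ to a stationary Markov process indexed by $\mathbb R$. Let $\Omega_0=\{1\le\tau_1\le T-L-1\}$. For $|h|\le1$, define $X^h_t=X_{t-h}$ and
\[
(\tau^h_1,\tau^h_2)=\begin{cases}\big(\tau_1+h,\ \min(\tau_2,\tau_1+L)+h\big)&\text{on }\Omega_0,\\ (T,T)&\text{otherwise.}\end{cases}
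\]
The process $X^h$ has the same law as $X$. Since $\Omega_0$ is known at time $\tau_1$, these are stopping times for the translated filtration, and they generate a plan.

For $t\notin I'$ we have $t+h\notin I$, so operating profits at the price $\Theta_{t+h}$ vanish. Plants outside $\Omega_0$ have no available capacity during $I'$. The total discounted operating profit of the translated plans is therefore
\[
\int_{I'}e^{-\rho(t+h)}\Pi_t(\Theta_{t+h})\,dt .
\]
Let $\mathcal C(h)$ be their total fixed and capital cost, net of scrap value. It is a linear combination of $1$, $e^{-\rho h}$ and the $e^{-\beta_ih}$, with bounded coefficients.

Moreover, $\mathcal C(0)$ is at most the cost of the equilibrium plans. On $\Omega_0$, closing an exhausted plant earlier does not reduce its scrap value. Outside $\Omega_0$, we use $K_ie^{-\beta_i\tau_1}-\widetilde K_ie^{-\beta_i\tau_2}\ge(K_i-\widetilde K_i)e^{-\beta_iT}$. Optimality of the equilibrium plans now gives
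\begin{equation}\label{u1}
\int_{I'}e^{-\rho(t+h)}\Pi_t(\Theta_{t+h})\,dt\le\int_Ie^{-\rho t}\Pi_t(\Theta_t)\,dt+\mathcal C(h)-\mathcal C(0).
\end{equation}

\paragraph{Step 2: market clearing.}
Since the $\Phi_k$ are Lipschitz, $\Gamma_{s-h}(\Theta_s)\le\Gamma_s(\Theta_s)+Z_h(s)+Ch^2$, where
\[
Z_h(s)=\sum_\ell c_\ell P^\ell_s(D^\ell_s-D^\ell_{s-h})+\sum_ke_k\Phi_k(P^k_s)(P^C_s-P^C_{s-h}).
\]
This function vanishes a.e.\ outside $I$. Hence
\begin{equation}\label{u2}
\int_{I'}e^{-\rho(t+h)}\Gamma_t(\Theta_{t+h})\,dt\le\int_Ie^{-\rho s}\big(\Gamma_s(\Theta_s)+Z_h(s)\big)ds+Ch^2 .
\end{equation}
The function $\Pi_t+\Gamma_t-\frac\alpha2\sum_\ell c_\ell(P^\ell)^2$ is convex, so \eqref{clear} implies
\[
\frac\alpha2\sum_\ell c_\ell|P^\ell_{t+h}-P^\ell_t|^2\le(\Pi_t+\Gamma_t)(\Theta_{t+h})-(\Pi_t+\Gamma_t)(\Theta_t).
\]
Multiply by $e^{-\rho(t+h)}$ and integrate over $I'$. By \eqref{u1} and \eqref{u2}, the resulting right-hand side is at most
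\[
(1-e^{-\rho h})\mathcal V+\mathcal C(h)-\mathcal C(0)+\int_Ie^{-\rho s}Z_h(s)\,ds+Ch^2 .
\]

\paragraph{Step 3: conclusion.}
Add the inequalities for $h$ and $-h$. The terms in $\mathcal V$ and $\mathcal C$ are $O(h^2)$. So is the term in $Z_h+Z_{-h}$, because
\[
\int_I|2f(s)-f(s-h)-f(s+h)|\,ds\le h^2\Var(f')\qquad\text{for }f=D^\ell,P^C .
\]
Thus $\int_{I'}|P^\ell_{t+h}-P^\ell_t|^2dt\le Ch^2/\alpha$ for all $|h|\le1$. Since $P^\ell$ vanishes outside $I$, this proves the $H^1$ bound. The variation bound follows from the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Proposition \ref{hump}}
All estimates are uniform for $x$ in a compact subset of $(0,1)$. Define
\[
y_1(s)=\sum_{k\ge0}D'(s-kL_1),\qquad y_2(s)=-\sum_{k\ge1}D'(s+kL_2),
\]
so that $\one_{[0,L_i]}*y_i=D$. Comparing these sums with integrals gives, for each $n\ge0$,
\begin{equation}\label{riem}
|y_i^{(n)}-D^{(n)}/L_i|\le\Var(D^{(n+1)})=O(1/H).
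\end{equation}
Hence $\tilde y_i=y_i-D_0/L_i$ is $O(1/H)$ in $C^6([-1,2])$.

The function $y_1$ vanishes before $t_-$, and is positive from there to the peak of $D$ by its definition. If the peak occurs before $0$, then $D\ge D_0$ between the peak and $0$, and $y_1>0$ there by \eqref{riem}. So $y_1>0$ on $(t_-,0]$. In the same way, $y_2$ is positive on $[0,t_+-L_2)$ and vanishes afterwards.

We now join the two solutions. Let $\phi_1(s)$ and $\phi_2(s)$ be the truncations to $[0,1]$ of $(L_2-s)/L_2$ and $s/L_1$. Since $L_2\phi_1=\one_{[0,L_2]}*\one_{\mathbb R_-}$ and $L_1\phi_2=\one_{[0,L_1]}*\one_{\mathbb R_+}$, we have $\sum_i\one_{[0,L_i]}*\phi_i/L_i=1$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,L_1/3]$ and to $0$ on $[2L_1/3,\infty)$. The function
\[
Z=D-D_0-\one_{[0,L_1]}*(\chi\tilde y_1)-\one_{[0,L_2]}*\big((1-\chi)\tilde y_2\big)
\]
is supported in $[L_1/3,1-L_1/3]$ and is $O(1/H)$ in $C^6$.

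Since $\mu_\omega<3$, we have $\|n\omega\|\ge cn^{-2}$. Solving by Fourier series, we obtain a $1$-periodic function $y$ with
\[
y-y(\cdot-\omega)=Z'\ \text{ on }[0,1],\qquad y(L_2)=0,\qquad\|y\|_{C^1}=O(1/H).
\]
Set
\begin{align*}
r_1&=D_0\phi_1/L_1+\chi\tilde y_1+y\,\one_{[0,L_2]},\\
r_2&=D_0\phi_2/L_2+(1-\chi)\tilde y_2-y(\cdot+L_2)\,\one_{[0,L_1]} .
\end{align*}
The supply generated by the two terms containing $y$ is continuous, supported in $[0,1]$, and has derivative $y-y(\cdot-\omega)$ there. It thus equals $Z$, and total supply equals $D$.

We have $r_1=y_1$ for $s<0$ and $r_2=y_2$ for $s>L_1$. On $[0,L_2]$ and $[0,L_1]$ respectively,
\[
r_1(s)=\Big(\frac{D_0}{L_1L_2}+O(1/H)\Big)(L_2-s),\qquad r_2(s)=\Big(\frac{D_0}{L_1L_2}+O(1/H)\Big)s .
\]
So $(r_1,r_2)$ is a schedule of order $1$ for large $H$. Finally, $L_1\int r_1/\int D$ is continuous in $x$ and equals $\int_0^xd/\int_0^1d+O(1/H)$. It therefore takes the value $\vartheta$. \qed

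\subsection{Proof of Proposition \ref{exist}}
Existence is part i of Lemma \ref{duality}. At the reference costs, $g=\Delta=0$. Lemma \ref{extend} with $w=0$ gives a zero of $\mathcal E$ equal to $2e^{-\rho t}-z_0$ on $[t_-,t_+]$. By Lemma \ref{duality}, the discounted equilibrium prices are then exactly the zeros of $\mathcal E$, and these agree on $[t_-,t_+]$ if $\omega$ is irrational. If $\omega$ is rational with denominator $q$, Lemma \ref{extend} also applies, with $\sigma=0$, to every small multiple of $\cos(2\pi qt)$. \qed

\subsection{Proof of Theorem \ref{lower}}
Here $g(t)=\varepsilon e^{-\rho t}$, the function $B$ is decreasing, and $\Delta(s)=\varepsilon\Lambda(\rho)e^{-\rho s}$. On the circle, define
\[
\psi_0(s)=\big(B(L_1)-B(s-L_2)\big)\one_{(L_2,1]}(s).
\]
This function is continuous except for a jump of $-\Delta(0)$ at $L_2$. On $(L_2,1)$, it and its first two derivatives are $O(\varepsilon)$. Let $q$ be a large convergent denominator with $\varepsilon q\le c_0$, where $c_0\le1$ is fixed in Step 1.

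\paragraph{Step 1: a price with small regret.}
We solve \eqref{coh} outside an arc of length $O(1/q)$, by a Lipschitz version of the classical tower construction.

Let $\psi_1(s)=\psi_0(s)\min(1,q(s-L_2))$ on $(L_2,1]$, and $\psi_1=0$ elsewhere. This function is Lipschitz on the circle, with $\Var(\psi_1)\le C\varepsilon$ and $\Var(|\psi_1'|)\le C\varepsilon q$. By \eqref{DK}, $\sS_q|\psi_1'|\le C\varepsilon q$. Set
\[
a_0=\max\frac{\sS_q\psi_1}q,\qquad a=a_0-\frac{\sS_q\psi_1}q,\qquad u_1=-\frac1q\sum_{k<q}\sS_k\psi_1 .
\]
Then $0\le a\le C\varepsilon/q$, $|a'|\le C\varepsilon$, $|u_1'|\le C\varepsilon q$, and
\[
(\sR-1)u_1=\psi_1+a-a_0 .
\]

Next we move the error $a$ into the arc $J=[L_2+1/q,\,L_2+(1+l)/q]$. Here $l\ge8$ is a constant to be chosen, and $q$ is large enough that $J\subset(L_2,1)$. Let $\chi$ be the symmetric tent of height one on $J$. By \eqref{DK},
\[
\sS_q\chi\ge l/4,\qquad \sS_q\one_J\le l+2,\qquad|(\sS_q\chi)'|\le3q .
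\]
Define
\[
\phi_k=\chi\,\sR^{-k}\Big(\frac a{\sS_q\chi}\Big),\qquad\phi=\sum_{k<q}\phi_k,\qquad u_2=\sum_{k<q}\sS_k\phi_k .
\]
Then $0\le\phi\le(C\varepsilon/l)\one_J$ and $|\phi_k'|\le C\varepsilon\one_J$, with $C$ independent of $l$. Hence $|u_2'|\le C(l+2)\varepsilon q$. Since $\sum_{k<q}\sR^k\phi_k=a$, we have $(\sR-1)u_2=a-\phi$. Fix $l$ so large that $\phi\le\min_{[0,L_1]}\Delta$. The function $u=u_1-u_2$ satisfies
\[
(\sR-1)u=\psi_1+\phi-a_0,\qquad|u'|\le C\varepsilon q .
\]

We apply Lemma \ref{extend} to $w=u'$, choosing $c_0$ so small that $|w|\le c_*$. On $[0,L_2]$ we have $Y_1=(\sR-1)u=-a_0$. For $s\in(0,L_1]$,
\[
Y_2(s)=-(\sR-1)u(s+L_2)-B(s)=a_0-B(L_1)-(\psi_1-\psi_0+\phi)(s+L_2).
\]
Thus $\sigma(s)=(1-qs)(B(s)-B(L_1))$ for $s\le1/q$, and $\sigma(s)=\phi(s+L_2)$ for $s\ge1/q$. In both cases $0\le\sigma\le\Delta$; in the first we use $B(s+L_1)\le B(L_1)$. Since $\sigma\le C\varepsilon$ is supported in $[0,C/q]$ and $r_2(s)\le Cs^j$, the lemma gives a price with regret at most $C\varepsilon q^{-1-j}$.

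\paragraph{Step 2: near indifference in equilibrium.}
From now on, $p$ is any discounted equilibrium price, and $w=p-b_1$, $Y_i$ and $v_i$ refer to it. By Step 1, Lemma \ref{duality} and $\varepsilon\le1/q$,
\[
\mathcal E(p)\le Cq^{-2-j}.
\]
Let $\sigma_1=v_1-Y_1$ on $[0,L_2]$ and $\sigma_2=v_2-Y_2$ on $[0,L_1]$. These functions are nonnegative, and they are uniformly Lipschitz because $p$ is bounded. We claim that
\begin{equation}\label{slack}
\int\sigma_i\le Cq^{-2},\qquad\sup\sigma_i\le Cq^{-1}.
\end{equation}
The second bound follows from the first and the Lipschitz property. For $j=0$, the first is immediate from \eqref{regret}. For $j=1$, we have $\int s\,\sigma_2(s)\,ds\le Cq^{-3}$, so $\int_{1/q}^{L_1}\sigma_2\le Cq^{-2}$. Hence $\sigma_2\le C/q$ at some point of $[1/q,2/q]$, and therefore on all of $[0,2/q]$. This proves the claim for $\sigma_2$. The argument for $\sigma_1$ is symmetric.

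\paragraph{Step 3: a large Fourier coefficient.}
Let $W(t)=\int_0^tw-t\hat w(0)$, a continuous function on the circle. Let $\bar\sigma$ equal $-\sigma_1$ on $[0,L_2]$ and $\sigma_2(\cdot-L_2)$ on $(L_2,1]$. By the definition of $Y_i$,
\[
(\sR-1)W(s)=\begin{cases}Y_1(s)-L_1\hat w(0),&s\in[0,L_2],\\ -Y_2(s-L_2)-B(s-L_2)+L_2\hat w(0),&s\in(L_2,1].\end{cases}
\]
Therefore, for some number $\zeta$,
\[
(\sR-1)W=\text{constant}+\psi_0+\bar\sigma-\zeta\one_{(L_2,1]} .
\]
Equality of the values at $0$ and $1$ gives $\zeta=\sigma_1(0)+\sigma_2(L_1)$, so $|\zeta|\le C/q$.

Let $n\le q$ be a convergent denominator, and put $z=2\pi\mathrm in$. Two integrations by parts give $z\hat\psi_0(n)=-\Delta(0)e^{z\omega}+O(\varepsilon/n)$. Taking Fourier coefficients in the last identity, multiplying by $z$ and using \eqref{slack}, we find
\[
(e^{z\omega}-1)\big(\hat w(n)+\zeta\big)=-\Delta(0)e^{z\omega}+O\big(\varepsilon/n+n/q^2\big).
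\]
Now $|e^{z\omega}-1|\le2\pi/n$ and $\Delta(0)=\varepsilon\Lambda(\rho)$, while $\varepsilon$, $\zeta$ and $\hat b_1(n)$ are $O(1/n)$. Hence, for some constants $c_1,C_1>0$,
\begin{equation}\label{fourier}
|\hat p(n)|\ge c_1n\varepsilon-C_1\big(n^2/q^2+1/n\big).
\end{equation}

\paragraph{Step 4: choice of frequencies.}
Let $q$ be the largest convergent denominator not exceeding $c_0/\varepsilon$. Let $n$ be the largest one not exceeding $\min(1,c_1/(2C_1))\,\varepsilon q^2$. If $\omega$ is badly approximable, both are of order $1/\varepsilon$. If $\mu_\omega=2$, both are $\varepsilon^{-1+o(1)}$. In either case $n\le q$, and \eqref{fourier} gives
\[
|\hat p(n)|\ge c_1n\varepsilon/2-C_1/n .
\]
For small $\varepsilon$, this is bounded below by a positive constant in the first case, and by $\varepsilon^{o(1)}$ in the second. The theorem follows, since $\pi n|\hat p(n)|\le\Var(p;[0,1])\le\Var(P)+\overline P$. \qed

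\subsection{Proof of Theorem \ref{fractal}}
Put $\rho_k=\rho+k\gamma$ for $k=0,1,2$. By the choice of costs, $g(t)=\sum_kg_ke^{-\rho_kt}$, where the numbers $g_k\Lambda(\rho_k)/\Lambda(\rho)$ are $1,-2,1$. Therefore
\[
\Delta(s)=\sum_kg_k\Lambda(\rho_k)e^{-\rho_ks}=\Lambda(\rho)e^{-\rho s}(1-e^{-\gamma s})^2\ge0 .
\]

\paragraph{Part i.}
Define
\begin{align*}
w_0(t)&=\sum_kg_k\frac{1-e^{-\rho_kL_2}}{1-e^{-\rho_k}}e^{-\rho_kt},\\
\psi(s)&=w_0(s)-w_0(s+L_1)=\sum_k\frac{g_k\rho_k\Lambda(\rho_k)}{1-e^{-\rho_k}}e^{-\rho_ks}.
\end{align*}
We have $\psi(1)-\psi(0)=\Delta'(0)=0$, so the restriction of $\psi$ to $[0,1]$ defines a continuous function on the circle. Also,
\[
\int_0^1\psi''=\Delta''(0)=2\gamma^2\Lambda(\rho)>0,
\]
and, for $z=2\pi\mathrm in$,
\[
\hat\psi(n)=\sum_k\frac{g_k\rho_k\Lambda(\rho_k)}{z+\rho_k}=-\frac{2\gamma^2\Lambda(\rho)\,z}{(z+\rho_0)(z+\rho_1)(z+\rho_2)} .
\]
In particular $\hat\psi(0)=0$ and $|\hat\psi(n)|\le C\gamma^2n^{-2}$. The series \eqref{series} has coefficients $\hat\psi(n)/(e^{z\omega}-1)$.

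Fix $\mu'\in(\mu_\omega,3)$. The points $n\omega$, $0\le n<2N$, are at mutual distance at least $cN^{1-\mu'}$ on the circle. Hence $\sum_{0<n<2N}\|n\omega\|^{-1}\le CN^{\mu'-1}\log(2N)$, and
\[
\sum_{N\le|n|<2N}|\hat V(n)|\le C\gamma^2N^{\mu'-3}\log(2N).
\]
Summing over dyadic $N$ shows that \eqref{series} converges absolutely, that $|V|\le C\gamma^2$, and that $V$ is H\"older of every order less than $3-\mu'$. Moreover $(\sR-1)V=\psi$.

Let $w=w_0+V$ on $[0,1]$. For $s\in[0,L_2]$ we have $w(s+L_1)=w(s)$. For $s\in[0,L_1]$,
\begin{align*}
w(s+L_2)-w(s)&=w_0(s+L_2)-w_0(s)-\psi(s+L_2)\\
&=w_0(s+1)-w_0(s)=g(s+L_2)-g(s).
\end{align*}
So $Y_1$ and $Y_2$ are constant on these intervals. As $\gamma\to0$, the costs tend to their reference values and $w\to0$ uniformly. For small $\gamma$, Lemma \ref{extend} thus gives $p$ with $\mathcal E(p)=0$. By Lemma \ref{duality}, this is the only discounted equilibrium price on $[t_-,t_+]$. The two identities just proved show that the extension \eqref{per} is continuous. Hence $p$ is H\"older of every order less than $3-\mu_\omega$ on $[t_-,t_+]$.

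\paragraph{Part ii.}
By \eqref{per} and the same identities, near any point of $(t_-,t_+)$ the function $p$ is a translate of $V$ plus a smooth function. It suffices to study $V$ near an arbitrary point $x$.

Let $q=q_k$ be large, let $q'=q_{k+1}$, and choose $\xi\equiv q\omega\pmod1$ with $|\xi|<1/q'$. The function $V(\cdot+\xi)-V=\sS_q\psi$ is smooth outside the set $\{-i\omega:0\le i<q\}$. By \eqref{DK} applied to $\psi''$, its second derivative there is at least $q\Delta''(0)/2$. By \eqref{DK} applied to an indicator, $[x,x+1/q]$ contains at most three points of that set. It therefore contains an open interval of length $1/(4q)$ which avoids the set.

Let $l=\lceil q'/(8q)\rceil$, so that $(l-1)|\xi|\le1/(8q)$. On a subinterval of length $1/(8q)$, the function
\[
y\mapsto V(y+l\xi)-V(y)=\sum_{i<l}\sS_q\psi(y+i\xi)
\]
has second derivative at least $lq\Delta''(0)/2$. Its oscillation there is thus at least $cl/q$. This oscillation is unchanged if an affine function is subtracted from $V$. The points $y$ and $y+l\xi$ lie within $3/q$ of $x$. Consequently, for every affine function $A$ and every large $k$,
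\[
\sup_{|y-x|\le3/q_k}|V(y)-A(y)|\ge c\,\frac{q_{k+1}}{q_k^2}.
\]
The right-hand side is at least $c/q_k$, so $V$ is not differentiable at $x$. Along a subsequence it equals $q_k^{-(3-\mu_\omega)+o(1)}$, so the pointwise H\"older exponent at $x$ is at most $3-\mu_\omega$. Part i gives the opposite inequality. Since a function of bounded variation is differentiable a.e., the variation is infinite on every interval.

\paragraph{Part iii.}
Suppose that the variation on some subinterval stays bounded along a sequence of equilibria with $\alpha+\eta\to0$. A subsequence of the discounted prices converges weakly in $L^2$ to some $\bar p\in\mathcal P$, which has finite variation on that subinterval. By Lemma \ref{duality} their regrets tend to zero. Since $\mathcal E$ is convex and continuous, $\mathcal E(\bar p)=0$. By the same lemma, $\bar p$ agrees a.e.\ on $[t_-,t_+]$ with the discounted price of Part i, which contradicts Part ii. \qed

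\end{document}
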